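# Distance from a Real Gaussian Matrix to the Set of Defective Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb R^{n\times n}$ have independent standard normal entries, and let $d(A)$ be its Frobenius distance to the set of real matrices with a multiple eigenvalue. We prove that
$$
\lim_{n\to\infty}\mathbb P\big(n\,d(A)>t\big)=\exp\Big(-\sqrt{2/\pi}\;t-t^2/4\Big),\qquad t\ge0 .
$$
The probability that the minimal perturbation has rank $2$ and creates a conjugate pair of double eigenvalues tends to
$$
1-\sqrt2\,e^{2/\pi}\operatorname{erfc}\sqrt{2/\pi}\approx0.307 .
$$
Uteshev, Kalinina and Goncharova left open whether this event has probability zero. For complex perturbations of the same real matrix, the limit law holds with $t^2/2$ in place of $t^2/4$. We also find the limit laws of the resulting multiple eigenvalue and of the smallest gap in the whole spectrum of $A$.

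**Keywords:** Wilkinson's problem, defective matrix, real Ginibre ensemble, pseudospectra, Poisson limit

**MSC 2020:** 15A18, 60B20, 65F35, 60G55

## 1. Introduction

Wilkinson's problem [22] asks for the distance from a matrix $A$ to the set $\mathbb D$ of matrices with a multiple eigenvalue. This set is the closure of the set of defective matrices. For a real $A$ and the Frobenius norm there are two versions:
$$
d(A)=\min\{\|E\|:\ E\in\mathbb R^{n\times n},\ A+E\in\mathbb D\},\qquad
d_C(A)=\min\{\|E\|:\ E\in\mathbb C^{n\times n},\ A+E\in\mathbb D\}.
$$

The complex version was characterized by Malyshev [17], Lippert and Edelman [15], and Alam and Bora [1]; see also the survey [18]. The number $d_C(A)$ is the first level at which two components of the pseudospectrum coalesce. It is attained at a rank $1$ perturbation, and it is the same for the $2$-norm.

The real version is less well understood. A local numerical method is given in [7]. In [21], Uteshev, Kalinina and Goncharova construct a univariate *distance equation*. It covers the rank $1$ perturbations that create a real double eigenvalue. They also exhibit matrices of order $4$ for which a rank $2$ perturbation, creating two conjugate double eigenvalues, does better. They leave open whether this scenario has probability zero, and they name it as the direction for further research.

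A natural model for this question is a matrix with independent standard normal entries, which we call *Gaussian*. The probabilistic study of distances to ill-posed problems, Wilkinson's distance among them, was taken up by Demmel [9]. For matrix inversion the limit law is classical.

**Theorem 1.1 (Edelman [10]).** *The distance $\sigma_{\min}$ from a Gaussian matrix of order $n$ to the set of singular matrices satisfies $\mathbb P(\sqrt n\,\sigma_{\min}>t)\to\exp(-t-t^2/2)$.*

We know of no earlier counterpart for the nonsymmetric eigenvalue problem. The closest results are the following.

For symmetric matrices, the distance to a multiple eigenvalue is determined by the smallest gap [6]. For nonsymmetric matrices the eigenvectors matter too. Polynomial bounds for gaps and condition numbers under real random perturbations are obtained in [2, 14].

The law of the condition number of one eigenvalue was found by Bourgade and Dubach [5] for complex Gaussian matrices. Fyodorov [13] found it for those matrices and for the real eigenvalues of real ones.

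The smallest gaps of complex Gaussian matrices were shown to be asymptotically Poisson by Shi and Jiang [19], following the method of [4]. Lopatto and Meeker [16] proved the same for real Gaussian matrices in bulk regions separated from the real axis. Regions meeting the axis were left open.

The present paper determines the joint limit law of $d(A)$ and $d_C(A)$ for a real Gaussian matrix (Theorem 6.1). It results from a competition between two mechanisms.

* There are about $\sqrt n$ eigenvalues on or near the real axis. A collision there imposes one real condition.
* There are about $n$ eigenvalues away from the axis. A collision there imposes two real conditions.

The cheapest collision of either kind turns out to have cost of order $1/n$. In the limit, the minimal real perturbation has rank $1$ with probability about $0.693$ and rank $2$ with probability about $0.307$. Thus the scenario set aside in [21] occurs for roughly three out of ten large Gaussian matrices.

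Section 2 collects the integral formulas. Section 3 gives estimates, valid over the whole spectrum, which reduce the problem to isolated pairs of close eigenvalues. In Section 4 we prove the asymptotic independence of the resolvent norms that govern the sensitivity of such pairs. Section 5 gives the Poisson limit for the pairs together with their sensitivities. The main result is proved in Section 6.

**Notation.** $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\mathbf i=\sqrt{-1}$. For a matrix $M$ of order $m$ we put
$$
D(z)=\det(zI-M),\qquad R(z)=(zI-M)^{-1}.
$$
The resolvents of $A$ and $T$ are $R_A$ and $R_T$. A standard normal variable *of type $\beta$* is real for $\beta=1$ and complex for $\beta=2$, with mean squared modulus $1$. Positive constants $C,c$ do not depend on $n$, which is assumed large. "With high probability" means with probability tending to $1$. The symbols $O_P,o_P$ refer to boundedness and convergence in probability.

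## 2. Probabilistic Preliminaries

Throughout, $A$ is Gaussian of order $n$. Its spectrum is almost surely simple, and its spectral radius is at most $(1+o_P(1))\sqrt n$ [3].

A real invariant subspace of dimension $p$ gives a real orthogonal similarity
$$
A\sim\begin{bmatrix}T&Q\\0&M\end{bmatrix},\qquad T\in\mathbb R^{p\times p}.
$$
Block inversion yields
$$
\|R_A(z)\|\le(1+\|R_T(z)\|)\,G(z),\qquad G(z):=1+\|R(z)\|+\|QR(z)\|. \tag{2.1}
$$

**Theorem 2.1 (partial Schur decomposition [11, 12]).** *Let $p\in\{1,2\}$. Let $\psi(T,Q,M)\ge0$ be independent of the choice of orthonormal bases in the subspace and in its complement. Then the sum over all real invariant subspaces of dimension $p$ satisfies*
$$
\mathbb E\sum\psi=\kappa_{n,p}\,\mathbb E\Big[\psi(T,Q,M)\prod_{z\in\operatorname{spec}T}|D(z)|\Big],\qquad
\kappa_{n,1}=\frac{\sqrt\pi\,2^{(1-n)/2}}{\Gamma(n/2)},\quad \kappa_{n,2}=\frac1{(n-2)!}.
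$$
*On the right, $T,Q,M$ are independent Gaussian matrices.*

The explicit formula in [12] shows that the mean density of real eigenvalues is bounded uniformly in $n$. That is,
$$
\kappa_{n,1}e^{-x^2/2}\,\mathbb E|D(x)|\le C\qquad(x\in\mathbb R,\ m=n-1). \tag{2.2}
$$

Iterating the case $p=2$ gives a formula for chains of invariant subspaces of dimensions $2,4,\dots,2l$. Now $m=n-2l$, and $T$ is block upper triangular, with diagonal blocks $B_1,\dots,B_l$ and eigenvalues $z_1',\dots,z_{2l}'$. Let $J$ be the product of $|z'_a-z'_b|$ over the pairs $a<b$ belonging to different blocks. Then
$$
\mathbb E\sum\psi=\frac1{c_{m,l}}\int J\,e^{-\frac12\sum|z_a'|^2}\,\mathbb E\Big[\psi\prod_a|D(z_a')|\Big]\prod_j\nu(dB_j),\qquad c_{m,l}=\prod_{j=0}^{l-1}(m+2j)!\,. \tag{2.3}
$$
Here $Q$, $M$ and the off-diagonal blocks of $T$ are independent and Gaussian. The measure $\nu$ is the Gaussian measure on $\mathbb R^{2\times2}$ multiplied by $\exp(\frac12\sum_{z\in\operatorname{spec}B}|z|^2)$.

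By orthogonal invariance, we may take each block in the form
$$
B=\begin{bmatrix}x&b_1\\b_2&x\end{bmatrix},\qquad b_1\ge|b_2|.
$$
Lebesgue measure then becomes $4\pi(b_1+b_2)\,dx\,db_1\,db_2$. Put $\theta=b_1b_2$ and $\tau=b_1-|b_2|$. The eigenvalues are $x\pm\sqrt\theta$, and $\tau$ is the modulus of the off-diagonal entry in the complex Schur form of $B$. A change of variables gives
$$
\nu(dB)=\frac1\pi\Big\{\frac{b_1+b_2}{b_1+|b_2|}\Big\}e^{-\tau^2/2}\,dx\,d\theta\,d\tau . \tag{2.4}
$$
For blocks with eigenvalues $x\pm\mathbf iy$, $y>0$, this reads
$$
\nu(dB)=\frac1\pi\Big\{\frac{2y}{\sqrt{4y^2+\tau^2}}\Big\}\,\tau e^{-\tau^2/2}\,dx\,dy\,d\tau . \tag{2.5}
$$
The factors in braces lie in $[0,1]$. For fixed $\tau>0$ they tend to $1$ as $\theta\to0$ and as $y\to\infty$, respectively.

Write $\exp_k(z)=\sum_{j\le k}z^j/j!$.

**Theorem 2.2 (see [20]).** *For a Gaussian matrix $M$ of order $m$,*
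$$
\mathbb E\prod_{a=1}^{2l}D(z_a)=c_{m,l}\,\frac{\operatorname{Pf}\big[(z_b-z_a)\exp_{m+2l-2}(z_az_b)\big]_{a,b=1}^{2l}}{\prod_{a<b}(z_b-z_a)} .
$$

We recall the derivation in order to fix the constant. Sommers and Khoruzhenko [20] show that the mean of the Schur function $s_\mu(M)$ vanishes unless all rows of $\mu$ are even. In that case it equals $\prod_i\prod_{0\le j<\mu_i/2}(m-i+1+2j)$.

Expand $\prod D(z_a)$ by the dual Cauchy identity. Suppose the columns of $\mu$ have lengths $l_0,l_0,l_1,l_1,\dots$, and put $k_j=m+2j-l_j$. The mean above is then $c_{m,l}/\prod k_j!$. The accompanying alternant in $z$ has exponents $k_0,k_0+1,k_1,k_1+1,\dots$. The sum of these terms is the minor expansion of the Pfaffian.

For $\mathbf z,\mathbf u\in\mathbb C^{2l}$ define
$$
Z(\mathbf z)=c_{m,l}\,\frac{\prod_ae^{|z_a|^2/2}(1+|\operatorname{Im}z_a|)^{1/2}}{\prod_{a<b}(1+|z_a-z_b|)},\qquad
\Phi(\mathbf u)=\prod_aD(z_a+u_a)\,e^{-\bar z_au_a}.
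$$

**Corollary 2.1.** *If $z_{2j}=\bar z_{2j-1}$ for all $j$, and all $|u_a|\le2$, then $\mathbb E|\Phi(\mathbf u)|\le C\,Z(\mathbf z)$. The constant depends only on $l$.*

**Proof.** Let $zw=\mu e^{\mathbf i\varphi}$ with $\mu\ge0$. The Poisson weights $e^{-\mu}\mu^j/j!$ are unimodal and at most $C/\sqrt\mu$. Summation by parts therefore gives
$$
e^{-\mu}|\exp_k(zw)|\le\min\Big(1,\ \frac{C}{\sqrt\mu\,|1-e^{\mathbf i\varphi}|}\Big).
$$
We also have
$$
|z-\bar w|^2=(|z|-|w|)^2+\mu|1-e^{\mathbf i\varphi}|^2,\qquad |z|^2+|w|^2=2\mu+(|z|-|w|)^2 .
$$
Hence $(1+|z-\bar w|)\,|\exp_k(zw)|\le Ce^{(|z|^2+|w|^2)/2}$, and so
$$
|(w-z)\exp_k(zw)|\le C\big(1+\min(|\operatorname{Im}z|,|\operatorname{Im}w|)\big)e^{(|z|^2+|w|^2)/2}.
$$
By Theorem 2.2,
$$
\Big|\mathbb E\prod_aD(z_a)\Big|\le C\,Z(\mathbf z) \tag{2.6}
$$
for any points with mutual distances at least $1$.

For bounded $\mathbf u$ one has
$$
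Z(\mathbf z+\mathbf u)\prod_a|e^{-\bar z_au_a}|\le C\,Z(\mathbf z). \tag{2.7}
$$
Given an arbitrary $\mathbf z$, there is a circle $|v|=\text{const}\le C$ on which the points $z_a+av$ have mutual distances at least $1$. Indeed, each difference vanishes at only one value of $v$. The maximum principle for $\mathbb E\Phi(v,2v,\dots,2lv)$ now extends (2.6) to all $\mathbf z$.

Finally, split $\Phi$ into its odd and even factors and apply the Cauchy–Schwarz inequality. Since $|D(z)|^2=D(z)D(\bar z)$, both resulting expectations are bounded by (2.6) and (2.7). $\square$

**Theorem 2.3.** *Let $W=\prod_{a=1}^k|D(z_a)|$ contain the factor $|D(z)|$ at least $j$ times, and let $1\le p<j+1$. Let $M$ and $Q$ be independent and Gaussian, with $m\le n$ and a bounded number of rows in $Q$. Then*
$$
\mathbb E[W\,G(z)^p]\le Cn^{p/2}\,\mathbb EW,\qquad
\mathbb E\Big[W\,\frac{|\operatorname{tr}MR(z)|^2}{\|R(z)\|^2}\Big]\le Cn\,\mathbb EW,
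$$
*uniformly in the points $z,z_a$.*

**Proof.** Condition on all rows of $M$ except the first. Then $D(z_a)$ and $D(z)$ become affine functions $L_a$ and $L$ of that row.

An affine function of a Gaussian vector satisfies $\mathbb P(|L|\le\varepsilon\|L\|_{L^2})\le C\varepsilon$, as one sees from its real or imaginary part. Its normalized moments of every order greater than $-1$ are thus bounded. By Hölder's inequality, and by Jensen's inequality for the logarithm,
$$
\mathbb E\Big[|L|^{-p}\prod|L_a|\Big]\le C\|L\|_{L^2}^{-p}\prod\|L_a\|_{L^2},\qquad
\mathbb E\prod|L_a|\ge c\prod\|L_a\|_{L^2}.
$$
By Cramer's rule, $\|R(z)e_1\|=\|\nabla L\|/|L|\le\|L\|_{L^2}/|L|$. Hence $\mathbb E[W\|R(z)e_1\|^p]\le C\,\mathbb EW$.

By orthogonal invariance, the same holds with any real unit vector in place of $e_1$. For an independent standard normal vector $g$, this gives $\mathbb E[W\|Rg\|^p]\le Cn^{p/2}\mathbb EW$. The equivalence of Gaussian moments gives $\mathbb E_g\|Rg\|^p\asymp\|R\|^p$ and $\mathbb E_Q\|QR\|^p\le C\|R\|^p$. The first claim follows.

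Let $M_a$ be the $a$-th row of $M$ and put $v_a=Re_a/\|Re_a\|$. Up to a phase, $v_a$ depends only on the other rows. The same conditioning therefore yields $\mathbb E[W|M_av_a|^2]\le C\,\mathbb EW$. It remains to use $|\operatorname{tr}MR|^2\le\|R\|^2\sum_a|M_av_a|^2$. $\square$

## 3. Close Pairs of Eigenvalues

We use three radii:
$$
r_0=n^{-1/7}/\log n,\qquad r_1=n^{-1/7},\qquad r_2=n^{-1/8}.
$$

**Definition.** An eigenvalue is *single* if no other eigenvalue lies within $r_1$ of it. An unordered pair of eigenvalues $\lambda\pm\delta$ with $|\delta|\le r_1$ is a *close pair of type $\beta=1$* if it is invariant under conjugation. It is a *close pair of type $\beta=2$* if it lies in the open upper half-plane. A close pair is *isolated* if no other eigenvalue lies within $r_2$ of $\lambda$.

Let $P$ be the spectral projector of a close pair. Put
$$
N=(A-\lambda I)P,\qquad \xi=\lambda/\sqrt n,\qquad \omega=\sqrt n\,\delta^2,\qquad \eta=\|N\|/\sqrt n .
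$$
For type $1$, the quantities $N,\xi,\omega$ are real. Accordingly, $d\xi$ and $d\omega$ denote length for type $1$ and area for type $2$.

Consider ordered $k$-tuples of close pairs of types $\beta_1,\dots,\beta_k$ with no eigenvalues in common. Such a tuple corresponds to $l=\sum\beta_i$ blocks. Let $\mathbf z$ consist of $(\lambda_i,\bar\lambda_i)$ repeated $\beta_i$ times, for $i=1,\dots,k$. Put
$$
h_i(u)=D(\lambda_i+u)e^{-\bar\lambda_iu},\qquad W_\delta=\prod_i|h_i(\delta_i)h_i(-\delta_i)|^{\beta_i}=\prod_a|D(z_a')| .
$$
For type $2$, Lebesgue measure on unordered pairs $\lambda\pm\delta$ equals $4|2\delta|^{-2}d\xi\,d\omega$. Thus (2.3)–(2.5) give
$$
\mathbb E\sum_{\text{tuples}}\psi=\int\frac{\mathbb E[\rho_n\,\psi\,W_\delta]}{Z(\mathbf z)}\prod_id\xi_i\,d\omega_i , \tag{3.1}
$$
where
$$
\rho_n=\varkappa\,\frac{J\,e^{-\frac12\sum|z_a'|^2}Z(\mathbf z)}{c_{m,l}\prod_{\beta_i=2}|2\delta_i|^2}\prod_i\gamma_{\beta_i},\qquad
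\gamma_1=\frac1{\sqrt{2\pi}},\quad\gamma_2=\frac4{\pi^2}.
$$
Here $\varkappa$ is the product of the factors in braces.

The expectation on the right of (3.1) also averages over the order of the two blocks in each pair of type $2$, and over independent parameters $\tau$. These have density $\sqrt{2/\pi}\,e^{-\tau^2/2}$ for type $1$, and $\tau e^{-\tau^2/2}$ for each block of type $2$.

Note that $\sum|z_a'|^2=\sum|z_a|^2+o(1)$, and that $J$ contains the factor $|2\delta_i|^2$ for each pair of type $2$. The definition of $Z$ and Corollary 2.1 therefore give
$$
\rho_n\le C,\qquad \mathbb EW_\delta\le C\,Z(\mathbf z), \tag{3.2}
$$
uniformly in all the parameters.

Now take $k=1$. Call a close pair *regular* if
$$
\min_{|u|\le r_2}|h(u)|\ge\tfrac12\max_{|u|\le r_2}|h(u)| \tag{3.3}
$$
and, in the case of type $2$, also $\operatorname{Im}\lambda\ge2$. A regular pair is isolated. For such a pair define
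$$
Y=n^{-1/2}\sup_{|u|\le r_2}|u^2-\delta^2|\,\|R_A(\lambda+u)\| .
$$

**Theorem 3.1.** *With high probability all close pairs are regular. For every Borel set $\mathcal S$, the sum over regular pairs of type $\beta$ with $(\xi,\omega)\in\mathcal S$ satisfies*
$$
\mathbb E\sum(1+Y^{2\beta})\le C\int_{\mathcal S}d\xi\,d\omega. \tag{3.4}
$$

**Proof.** For $|u|\le2$, Corollary 2.1 and Theorem 2.3 give
$$
\mathbb E|h(u)|^{2\beta}\le CZ,\qquad \mathbb E\big(|h(u)|\,G(\lambda+u)\big)^{2\beta}\le Cn^\beta Z. \tag{3.5}
$$
Both integrands are subharmonic in $u$, because $h(u)R(\lambda+u)$ is entire. So the same bounds hold for their maxima over $|u|\le1$.

Put $U=\max_{|u|\le1}|h(u)|$. If (3.3) fails, Cauchy's estimate for $h'$ gives $\max_{|u|\le r_2}|h|\le Cr_2U$. Then $W_\delta\le(Cr_2U)^{2\beta}$. By (3.1) and (3.2), the mean number of such pairs with $|\xi|\le2$ is at most
$$
C(\sqrt n\,r_1^2)^\beta r_2^{2\beta}=Cn^{-\beta/28}.
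$$
The mean number of pairs of type $2$ with $|\xi|\le2$ and $\operatorname{Im}\lambda<2$ is at most $C\sqrt n\,r_1^4=Cn^{-1/14}$. Together with the bound on the spectral radius, this proves the first claim.

Let $\tau_T$ be the norm of the strictly upper part of the complex Schur form of $T$. In (3.1) it has bounded moments and is independent of $(Q,M)$. Inverting a triangular matrix of order at most $4$, we get for a regular pair
$$
\|R_T(\lambda+u)\|\le C(1+\tau_T)^3/|u^2-\delta^2|,\qquad|u|\le r_2 .
$$
By (2.1) and (3.3),
$$
W_\delta Y^{2\beta}\le C(1+\tau_T)^{6\beta}n^{-\beta}\max_{|u|\le1}\big(|h(u)|\,G(\lambda+u)\big)^{2\beta}.
$$
Now (3.4) follows from (3.1), (3.2) and (3.5). $\square$

**Remark.** Suppose all close pairs are isolated. Then any two eigenvalues at distance at most $r_1$ form a close pair or the conjugate of one. This is clear if both are real or both lie in the same open half-plane. Otherwise one of them is nonreal and within $r_1$ of the real axis. It forms a close pair of type $1$ with its conjugate, and by isolation the other eigenvalue is that conjugate.

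**Theorem 3.2.** *Fix $t>0$. With high probability, every single eigenvalue $\mu$ satisfies $\|R_A(z)\|<n/t$ on the circle $|z-\mu|=r_0$.*

**Proof.** It suffices to treat $|\mu|\le2\sqrt n$ and $y=\operatorname{Im}\mu\ge0$. Put $\beta=1$ for real $\mu$ and $\beta=2$ otherwise, and apply Theorem 2.1 with subspaces of dimension $\beta$. Let
$$
h(u)=D(\mu+u)e^{-\bar\mu u},\qquad U=\max_{|u|\le1}|h(u)|,\qquad \widehat{\mathbb E}=\kappa_{n,\beta}e^{-\beta|\mu|^2/2}\,\mathbb E .
$$
The mean number of eigenvalues with a given property is the integral of $\widehat{\mathbb E}[|h(0)|^\beta;\ \text{property}]$. The integral is taken against $d\mu/\sqrt{2\pi}$ for $\beta=1$, and against (2.5) for $\beta=2$.

For $|u|\le2$, Theorem 2.2 with $l=1$ gives $\widehat{\mathbb E}|h(u)|^2\le C$ when $\beta=2$. When $\beta=1$ it gives
$$
\widehat{\mathbb E}|h(u)|\le C\kappa_{n,1}\sqrt{(n-1)!}\le Cn^{1/4}.
$$
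For real $u$, (2.2) improves the last bound to $C$. The function $\log\widehat{\mathbb E}|h(u)|$ is subharmonic. By the two-constants theorem in the half-discs of radius $2$, we get the bound $Cn^{O(r_1)}$ for $|u|\le r_1$. Thus in both cases
$$
\widehat{\mathbb E}|h(u)|^\beta\le C,\qquad|u|\le r_1. \tag{3.6}
$$

By subharmonicity, $\widehat{\mathbb E}U\le Cn^{1/4}$ for $\beta=1$, and $\widehat{\mathbb E}U^2\le C$ for $\beta=2$. The mean number of eigenvalues with $|h(0)|<U/n$ is therefore $O(n^{-1/4})$. We discard them.

For the remaining single eigenvalues, $\log(U/|h|)$ is nonnegative and harmonic in $|u|<r_1$. Its value at $0$ is at most $\log n$. Harnack's inequality gives $|h(u)|\ge c|h(0)|$ for $|u|\le2r_0$. Since $G^p$ is subharmonic there,
$$
|h(0)|^\beta\max_{|u|\le r_0}G(\mu+u)^p\le\frac C{r_0^2}\int_{|u|\le2r_0}|h(u)|^\beta G(\mu+u)^p\,d^2u .
$$
For $1\le p<\beta+1$, the right side has $\widehat{\mathbb E}$-mean at most $Cn^{p/2}$, by Theorem 2.3 and (3.6).

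On the circle $|z-\mu|=r_0$ we have $\|R_T\|=1/r_0$ for $\beta=1$. For $\beta=2$ we have $y\ge r_1/2$ and $\|R_T\|\le C(1+\tau/y)/r_0$. Over this region, for $2<p<3$,
$$
\int(1+\tau/y)^p\,d\nu\le C(n+\sqrt n\,r_1^{1-p})\le Cn .
$$
By (2.1) and Markov's inequality, the mean number of remaining single eigenvalues that violate the claim is at most
$$
Cn^{\beta/2}(\sqrt n\,r_0)^{-p}=Cn^{\beta/2-5p/14}\log^pn .
$$
This tends to zero with $p=3/2$ for $\beta=1$, and with $p=29/10$ for $\beta=2$. $\square$

## 4. Properties of the Resolvent

Let $\Omega_1=(-1,1)$, and let $\Omega_2$ be the open upper half of the unit disc. In this section we fix distinct points $\xi_i\in\Omega_{\beta_i}$ and nonzero $\omega_i$, for $i=1,\dots,k$. Constants may depend on them. We put $\lambda_i=\sqrt n\,\xi_i$, $\delta_i^2=\omega_i/\sqrt n$ and
$$
W_0=\prod_i|D(\lambda_i)|^{2\beta_i},\qquad \mathcal Z=\{\lambda_i,\bar\lambda_i:\ 1\le i\le k\}.
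$$
Distinct elements of $\mathcal Z$ are at least $c\sqrt n$ apart.

**Theorem 4.1.** *One has $\mathbb EW_0\asymp Z(\mathbf z)$ and $\mathbb E|W_\delta-W_0|=o(\mathbb EW_0)$. For fixed positive parameters $\tau$,*
$$
\rho_n\,\mathbb EW_0/Z(\mathbf z)\to\prod_i\gamma_{\beta_i}.
$$

**Proof.** Apply Theorem 2.2 at the points $z_a'$. Multiply the $(a,b)$ entry of the Pfaffian by $e^{-(|z_a'|^2+|z_b'|^2)/2}$. Since $|z_a'z_b'|\le(1-c)n$, replacing $\exp_{n-2}$ by $\exp$ changes each entry by $O(e^{-cn})$. The new entry has modulus
$$
|z_a'-z_b'|\exp\big(-|z_a'-\overline{z_b'}|^2/2\big).
$$
Up to $O(e^{-cn})$, the Pfaffian thus splits into $k$ factors.

A pair of type $1$ contributes a factor of modulus $|2\delta|(1+o(1))$. A pair of type $2$, with imaginary parts $y',y''$, contributes
$$
\big|4y'y''-(4y'y''+|2\delta|^2)e^{-|2\delta|^2}\big|=4y'y''\,|2\delta|^2(1+o(1)).
$$
The modulus of the Vandermonde product is $J$ times the differences within the blocks. These differences give $|2\delta|$ and $4y'y''$, respectively. Hence
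$$
c_{m,l}^{-1}\,J\,e^{-\frac12\sum|z_a'|^2}\,|\mathbb E\Phi(\mathbf z'-\mathbf z)|=(1+o(1))\prod_{\beta_i=2}|2\delta_i|^2 .
$$
In particular, $|\mathbb E\Phi(\mathbf z'-\mathbf z)|\asymp Z(\mathbf z)$.

Corollary 2.1 and Cauchy's estimate give $\mathbb E|\Phi(\mathbf z'-\mathbf z)-\Phi(0)|\le Cn^{-1/4}Z(\mathbf z)$. Since $\Phi(0)=W_0$ and $|\Phi(\mathbf z'-\mathbf z)|=W_\delta$, all three claims follow. $\square$

Let $\mathbb P_0$, with expectation $\mathbb E_0$, be obtained by weighting the Gaussian law of $M$ by $W_0/\mathbb EW_0$. The other variables keep their laws and remain independent of $M$.

**Theorem 4.2.** *Under $\mathbb P_0$, the following hold for $z,w\in\mathcal Z$.*

(a) *$\max_{|u|\le r_2}G(z+u)=O_P(\sqrt n)$ and $\mathbb E_0\|R(z)\|^2\le Cn$. With high probability, $M$ has no eigenvalue within $r_2$ of $z$.*

(b) *$\mathbb E_0|\operatorname{tr}R(z)-\bar z|^2\le C$.*

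(c) *$\sqrt n/\|R(z)\|=O_P(1)$.*

(d) *$\|R(z)R(w)\|=o_P(n)$.*

**Proof.** By conjugation we may take $z=\lambda_i$. Put $f(u)=h_i(u)/h_i(0)$. Corollary 2.1 and Theorems 2.3 and 4.1 give
$$
\mathbb E_0|f(u)|^2\le C,\qquad \mathbb E_0|f(u)|^2G(z+u)^2\le Cn,\qquad |u|\le2 .
$$
By subharmonicity, these bounds extend to the maxima over $|u|\le1$. Since $f(0)=1$, we have $f=1+O_P(r_2)$ on $|u|\le r_2$, which proves (a). The identity $f'(0)=\operatorname{tr}R(z)-\bar z$ proves (b).

Next,
$$
\operatorname{tr}MR(z)=z\operatorname{tr}R(z)-m=-(1-|\xi_i|^2)n+O_P(\sqrt n).
$$
So (c) follows from the second bound in Theorem 2.3.

For $z\ne w$, (d) follows from the resolvent identity. For $z=w$, Cauchy's estimate gives $\|R(z)^2\|=\|R'(z)\|=O_P(\sqrt n/r_2)$. $\square$

The next theorem is the key step. We prove it by Stein's method: Gaussian integration by parts yields differential equations which identify the limit. Its first step is a near-orthogonality statement for distant spectral parameters. Without the weight $W_0$, results of this kind are due to Cipolloni, Erdős and Schröder [8].

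**Theorem 4.3.** *Let $g_1,\dots,g_k$ be standard normal vectors of types $\beta_1,\dots,\beta_k$, independent of each other and of $M$. Under $\mathbb P_0$, the variables*
$$
s_i=\frac{n-|\lambda_i|^2}{\|R(\lambda_i)g_i\|^2}
$$
*converge jointly in distribution to independent variables, with densities proportional to $s^{3\beta_i/2-1}e^{-\beta_is/2}$ on $(0,\infty)$.*

**Proof.** Given $M$, the ratio $\|Rg_i\|^2/\|R\|^2$ is a convex combination of independent $\chi_1^2$ variables. It has mean $1$, and its Laplace transform at $v>0$ is at most $(1+2v)^{-1/2}$. Together with Theorem 4.2(a),(c), this shows that $(s_1,\dots,s_k)$ is tight in $(0,\infty)^k$.

For a complex matrix function $H$ of $M$, write
$$
\partial_H=\sum_{a,b}H_{ab}\frac{\partial}{\partial M_{ab}},\qquad \operatorname{div}H=\sum_{a,b}\frac{\partial H_{ab}}{\partial M_{ab}} .
$$
Then
$$
\partial_HR(z)=R(z)HR(z),\qquad \partial_H\log W_0=-\sum_j\beta_j\operatorname{tr}\big[(R(\lambda_j)+R(\bar\lambda_j))H\big].
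$$
Integration by parts gives
$$
\mathbb E_0\Big[\Psi\sum_{a,b}M_{ab}H_{ab}\Big]=\mathbb E_0\big[\Psi\operatorname{div}H+\partial_H\Psi+\Psi\,\partial_H\log W_0\big]. \tag{4.1}
$$

To avoid the poles, $\Psi$ will contain a cutoff. Put $S=n^{-1}\sum_{z\in\mathcal Z}\|R(z)\|^2$, so that $\mathbb E_0S\le C$. Let $\chi=\chi_0(S/L)$, where $\chi_0$ is smooth with values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. Then
$$
|\partial_H\chi|\le C\,\mathbf 1_{\{L\le S\le2L\}}\max_{z\in\mathcal Z}\|R(z)H\|, \tag{4.2}
$$
with $C$ independent of $L$.

We let $n\to\infty$ first and $L\to\infty$ afterwards. On $\{S\le2L\}$, the quantities $\|R(z)g_j\|/\sqrt n$ and $\|R(z)R(w)g_j\|/n$ have bounded conditional moments of every order. Consequently, the normalized errors below that tend to zero in probability also tend to zero in mean. Traces are controlled by Theorem 4.2(b).

*Step 1.* Let $z\ne w$ belong to $\mathcal Z$. Let $g,g'$ be any of the vectors $g_j,\bar g_j$, possibly the same one. Put $x=R(z)g$ and $y=R(w)g'$. We claim that
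$$
\sigma:=y^{\mathsf H}x=o_P(n). \tag{4.3}
$$
Use (4.1) with $H=\bar y\,x^\top$ and $\Psi=\chi\bar\sigma$. Direct computation gives
$$
\sum M_{ab}H_{ab}=z\sigma-y^{\mathsf H}g,\qquad \operatorname{div}H=\sigma\operatorname{tr}R(\bar w)+x^\top R(z)\bar y .
$$
By Theorem 4.2(d), $\|R(z')\bar y\|=o_P(n)$ for each $z'\in\mathcal Z$. Hence the rank $1$ matrices $R(z')H$ have norm $o_P(n^{3/2})$.

It follows that $x^\top R(z)\bar y$, $\partial_H\log W_0$ and $\partial_H\chi$ are $o_P(n^{3/2})$, while $\partial_H\bar\sigma=o_P(n^{5/2})$. Also $y^{\mathsf H}g=O_P(n)$ and $\operatorname{tr}R(\bar w)=w+O_P(1)$. Therefore
$$
(z-w)\,\mathbb E_0[\chi|\sigma|^2]=o(n^{5/2}).
$$
Since $|z-w|\ge c\sqrt n$, this proves (4.3).

*Step 2.* Put $x_j=R(\lambda_j)g_j$ and $q_j=\|x_j\|^2$. Fix $i$ and drop this index from $\lambda,\beta,g,x,q$. Let $\phi\in C_c^\infty((0,\infty)^k)$, and use (4.1) with
$$
H=g\,x^{\mathsf H}/q,\qquad\Psi=\chi\,\phi(s_1,\dots,s_k).
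$$
On the support of $\phi$, all $q_j$ are of order $n$.

Put $\alpha_z=x^{\mathsf H}R(z)g/q$. Then $\alpha_\lambda=1$, and by Step 1, $\alpha_z=o_P(1)$ for the other $z\in\mathcal Z$. Furthermore,
$$
q\,\partial_Hq_j=\big(x_j^{\mathsf H}R(\lambda_j)g\big)\big(x^{\mathsf H}x_j\big)+\big(x_j^\top R(\bar\lambda_j)g\big)\big(x^{\mathsf H}\bar x_j\big).
$$
By Step 1 again, $\partial_Hq_j=o_P(n)$ for $j\ne i$, and $\partial_Hq=(2/\beta)q+o_P(n)$. For both values of $\beta$ we obtain
$$
\operatorname{div}H=\alpha_{\bar\lambda}-\frac{\partial_Hq}q=-1+o_P(1),\qquad \partial_H\log W_0=-2+o_P(1).
$$
By (4.2), $|\mathbb E_0[\phi\,\partial_H\chi]|\le C\,\mathbb E_0[\sqrt S;\,S\ge L]\le CL^{-1/2}$. So the right side of (4.1) equals
$$
-\mathbb E_0\Big[\chi\Big(3\phi+\frac2\beta s_i\,\partial_i\phi\Big)\Big]+O(L^{-1/2})+o(1). \tag{4.4}
$$

The left side of (4.1) is $\mathbb E_0[\Psi\,(\bar\lambda\,x^{\mathsf H}g-\|g\|^2)/q]$. The factor $\Psi/q$ depends on $g$ only through $q$. Integration by parts in $g$ gives
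$$
\mathbb E_0\Big[\frac\Psi q\,x^{\mathsf H}g\Big]=\mathbb E_0\Big[\frac\Psi q\operatorname{tr}R(\bar\lambda)+\frac2\beta\,\frac{\partial(\Psi/q)}{\partial q}\,x^{\mathsf H}R(\lambda)^{\mathsf H}x\Big].
$$
The derivative here is $O(n^{-2})$, and $|x^{\mathsf H}R(\lambda)^{\mathsf H}x|\le\|R(\lambda)^2g\|\,\|x\|=o_P(n^{3/2})$. Since $\|g\|^2=n+o_P(n)$, the left side of (4.1) equals
$$
\mathbb E_0[\Psi\,(|\lambda|^2-n)/q]+o(1)=-\mathbb E_0[\Psi s_i]+o(1).
$$

Comparison with (4.4) shows that every subsequential limit law $\mathcal L$ satisfies
$$
\int\Big(\frac2{\beta_i}s_i\,\partial_i\phi+(3-s_i)\phi\Big)d\mathcal L=0\qquad\text{for all }i\text{ and }\phi .
$$
This says that $\mathcal L$, divided by $\prod s_i^{3\beta_i/2-1}e^{-\beta_is_i/2}$, has zero gradient in the sense of distributions. The quotient is therefore constant. $\square$

## 5. Poisson Limit for Close Pairs

**Theorem 5.1.** *Fix $K>0$. The points $(\beta,\xi,\omega,\eta)$ of the close pairs with $|\omega|\le K$ converge in distribution to a finite Poisson process. Its points of type $\beta$ have intensity $\gamma_\beta\,d\xi\,d\omega$ on $\Omega_\beta\times\{|\omega|\le K\}$. They carry independent marks*
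$$
\eta=|\zeta|\sqrt{(1-|\xi|^2)/s}\,.
$$
*Here $\zeta$ is standard normal of type $\beta$, and $s$ is independent of $\zeta$, with density proportional to $s^{3\beta/2-1}e^{-\beta s/2}$.*

*Moreover, $\operatorname{tr}(NN^\top)=o_P(n)$ simultaneously for all such pairs of type $2$.*

**Proof.** By (3.4), the mean number of regular pairs with $1\le|\xi|\le1+\varepsilon$ and $|\omega|\le K$ is $O(\varepsilon)$. In view of Theorem 3.1 and the bound on the spectral radius, we may keep only the isolated pairs with $|\xi|<1$.

Distinct isolated pairs have no common eigenvalue. Their factorial moments are thus given by (3.1), with the indicator of isolation included in $\psi$. We regard $\operatorname{tr}(NN^\top)/n$ as an extra mark for type $2$.

It suffices to prove that these moments, tested against bounded continuous functions, converge to those of the Poisson process. By (3.2) and dominated convergence, we may fix distinct $\xi_i$ and nonzero $\omega_i$. By Theorem 4.1, the weight tends to $\prod\gamma_{\beta_i}$, and we may work under $\mathbb P_0$. By Theorem 4.2(a), the $k$ pairs are then isolated with high probability. It remains to find the joint law of their marks.

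Let $\Lambda$ be the real normal block diagonal matrix with the following blocks. A pair of type $1$ has the block $\lambda_iI_2$. A pair of type $2$ has two copies of
$$
\begin{bmatrix}\operatorname{Re}\lambda_i&\operatorname{Im}\lambda_i\\-\operatorname{Im}\lambda_i&\operatorname{Re}\lambda_i\end{bmatrix}.
$$
Then $V=T-\Lambda=O_P(1)$. Let $\Pi_i$ be the orthogonal projector onto the eigenspace of $\Lambda$ for $\lambda_i$. Let $P_i^0,N_i^0$ be the analogues of $P_i,N_i$ for the matrix $T$.

Integrate the Neumann series for $R_T(z)$ and $(z-\lambda_i)R_T(z)$ over the circle $|z-\lambda_i|=c\sqrt n$. This gives
$$
P_i^0=\Pi_i+o_P(1),\qquad N_i^0=\Pi_iV\Pi_i+o_P(1).
$$

For type $1$, the diagonal block of $V$ tends to $\tau e_1e_2^\top$, and $\tau$ is distributed as the modulus of a real standard normal variable.

For type $2$, the range of $\Pi_i$ is spanned by the copies of $e=(1,\mathbf i)^\top/\sqrt2$ in the two blocks. The two diagonal blocks of $V$ tend to multiples of $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, whose compression to $e$ is zero. The Gaussian block $T'$ joining them contributes $e^{\mathsf H}T'e$, a complex standard normal variable.

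In both cases,
$$
N_i^0=\zeta_i\,v_iw_i^{\mathsf H}+o_P(1).
$$
Here $v_i,w_i$ are fixed unit vectors supported on the blocks of the $i$-th pair. The $|\zeta_i|$ are independent and have the required laws. For type $2$ one has $v_i^\top v_i=0$. The rows $g_i^\top=w_i^{\mathsf H}Q$ are independent standard normal vectors of types $\beta_i$, independent of $T$ and $M$.

Finally, $N_i$ is the sum of the residues of $(z-\lambda_i)R_A(z)$ at $\lambda_i\pm\delta_i$. Its upper left block is $N_i^0$, and its lower blocks vanish. With $R_\pm=R(\lambda_i\pm\delta_i)$, its upper right block is
$$
\tfrac12N_i^0Q(R_++R_-)+\tfrac12\delta_iP_i^0Q(R_+-R_-).
$$
By Theorem 4.2(a) and Cauchy's estimate,
$$
\|Q(R_\pm-R(\lambda_i))\|=O_P(\sqrt n\,|\delta_i|/r_2)=o_P(\sqrt n).
$$
Hence
$$
N_i=\begin{bmatrix}0&\zeta_i\,v_i\,g_i^\top R(\lambda_i)\\0&0\end{bmatrix}+o_P(\sqrt n).
$$
The law $\mathbb P_0$ is invariant under $M\mapsto M^\top$, so Theorem 4.3 gives the joint limit of the $\eta_i$. For type $2$, the equality $v_i^\top v_i=0$ gives $\operatorname{tr}(N_iN_i^\top)=o_P(n)$. $\square$

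The following consequence covers the real axis and the edge, which are excluded in [16].

**Corollary 5.1.** *Let $\operatorname{gap}(A)$ be the least distance between two eigenvalues of $A$. For $t\ge0$,*
$$
\mathbb P\big(n^{1/4}\operatorname{gap}(A)>t\big)\to\exp\Big(-\frac{t^2}{\sqrt{2\pi}}-\frac{t^4}8\Big).
$$

**Proof.** By the Remark in Section 3, up to an event of vanishing probability we are asking that no close pair have $|\omega|\le t^2/4$. The limiting mean numbers of such pairs are $\gamma_1\cdot2\cdot t^2/2$ for type $1$ and $\gamma_2\cdot\frac\pi2\cdot\pi t^4/16$ for type $2$. $\square$

## 6. Distribution of the Distance

Let $d_1(A)$ be the distance from $A$ to the set of real matrices with a multiple *real* eigenvalue. The matrices produced by the rank $1$ construction of [21] belong to this set. Let $X_1,X_2$ be independent positive variables with
$$
\mathbb P(X_1>t)=e^{-\sqrt{2/\pi}\,t},\qquad\mathbb P(X_2>t)=e^{-t^2/2}.
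$$

**Theorem 6.1.** *Let $A\in\mathbb R^{n\times n}$ have independent standard normal entries. As $n\to\infty$,*
$$
n\,\big(d_1(A),\,d(A),\,d_C(A)\big)\longrightarrow\big(X_1,\ \min(X_1,\sqrt2\,X_2),\ \min(X_1,X_2)\big)
$$
*in distribution. With high probability, one of the following alternatives holds.*

(I) *Every minimal real perturbation $E_*$ has rank $1$. The only multiple eigenvalue $\lambda_*$ of $A+E_*$ is real and double.*

(II) *Every minimal real perturbation $E_*$ has rank $2$. The only multiple eigenvalues of $A+E_*$ are two double ones, $\lambda_*$ and $\bar\lambda_*$, with $\operatorname{Im}\lambda_*>0$.*

*The probability of* (II) *tends to*
$$
p_*=1-\sqrt2\,e^{2/\pi}\operatorname{erfc}\sqrt{2/\pi}\approx0.307 .
$$
*Given* (I), *the limit law of $\lambda_*/\sqrt n$ has density $\frac2\pi\sqrt{1-\xi^2}$ on $\Omega_1$. Given* (II), *it has density $\frac4\pi(1-|\xi|^2)$ on $\Omega_2$.*

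**Proof.** *Localization.* Fix $t>0$ and $K\ge1$. By (3.4), the mean number of regular pairs of type $\beta$ with $K<|\omega|<2tY$ and $|\xi|\le2$ is at most
$$
C\int_{|\omega|>K}(2t/|\omega|)^{2\beta}\,d\omega\le C_t/K .
$$
Also by (3.4), with high probability $Y\le\log n$ for all regular pairs with $|\omega|\le K$.

Outside an event of probability $C_t/K+o(1)$, we may thus assume that the conclusions of Theorems 3.1 and 3.2 hold, and that every close pair satisfies one of two conditions:
$$
|\omega|>K\ \text{ and }\ |\omega|\ge2tY,\qquad\text{or}\qquad|\omega|\le K\ \text{ and }\ Y\le\log n .
$$
Call the pairs of the second kind *active*. Draw the following circles, together with their conjugates.

* Around each single eigenvalue, draw a circle of radius $r_0$. On it $\|R_A\|<n/t$.
* Around each eigenvalue of an inactive close pair, draw a circle of radius $|\delta|/2$. On it $|u^2-\delta^2|\ge\frac34|\delta|^2$, so $\|R_A\|\le4nY/(3|\omega|)<n/t$.
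* Around the centre of each active pair, draw a circle of radius $r_2/3$. On it $\|R_A\|\le10n^{3/4}\log n<n/t$.

The discs are disjoint, and by the Remark in Section 3 they cover the spectrum. No complex perturbation with $\|E\|\le t/n$ changes the number of eigenvalues in any disc. Such a perturbation can therefore create a multiple eigenvalue only in the disc of an active pair or in its conjugate. Conjugate discs are interchanged by $E\mapsto\bar E$, so we consider just one of them.

*The cost of merging an active pair.* Let $\lambda(E)\pm\delta(E)$ be the two eigenvalues of $A+E$ in the disc, and let $P(E)$ be their spectral projector. The function $\theta(E)=\delta(E)^2$ is holomorphic and bounded by $r_2^2$ in the ball $\|E\|<n^{-3/4}/(10\log n)$. First order perturbation theory gives
$$
d\theta=\operatorname{tr}\big(N(E)\,dE\big),\qquad N(E)=(A+E-\lambda(E)I)P(E).
$$
This holds where $\theta\ne0$, and hence everywhere by continuity.

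Put $\Theta(F)=\sqrt n\,\theta(F/n)$. By Cauchy's estimate, its second derivative has norm $O(n^{-1/4}\log^2n)$ on $\|F\|\le t$. Thus
$$
\Theta(F)=\omega+n^{-1/2}\operatorname{tr}(NF)+o(1) \tag{6.1}
$$
on this ball, uniformly together with the first derivatives.

On complex matrices, the linear term in (6.1) has norm $\eta$. For type $1$, both $N$ and the restriction of $\Theta$ to real matrices are real, and the norm on real matrices is again $\eta$.

For type $2$ and $|\alpha|=1$,
$$
\|\operatorname{Re}(\alpha N)\|^2=\tfrac12\|N\|^2+\tfrac12\operatorname{Re}\big(\alpha^2\operatorname{tr}NN^\top\big).
$$
By Theorem 5.1, the linear term, viewed as a map $\mathbb R^{n\times n}\to\mathbb R^2$, has both singular values equal to $\eta/\sqrt2+o_P(1)$.

The number of active pairs and their values of $\eta^{\pm1}$ are $O_P(1)$. We conclude that the least norm of a zero of $\Theta$, truncated at $t$, agrees up to $o_P(1)$ with the following quantity truncated at $t$.

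| | real $F$ | complex $F$ |
|---|---|---|
| type $1$ | $\lvert\omega\rvert/\eta$ | $\lvert\omega\rvert/\eta$ |
| type $2$ | $\sqrt2\,\lvert\omega\rvert/\eta$ | $\lvert\omega\rvert/\eta$ |

The lower bounds are immediate from (6.1). For the upper bounds, restrict $\Theta$ to the orthogonal complement of the kernel of the linear term. Brouwer's theorem then gives a zero within $o_P(1)$ of the zero of the affine part.

*Passage to the limit.* For the Poisson process of Theorem 5.1 with $K=\infty$, we count the points with $|\omega|\le v\eta$. For type $1$ we have $\mathbb E|\zeta|=\mathbb Es^{-1/2}=\sqrt{2/\pi}$, so the mean number is
$$
\frac{2v}{\sqrt{2\pi}}\cdot\frac2\pi\int_{-1}^1\sqrt{1-\xi^2}\,d\xi=\sqrt{\frac2\pi}\;v. \tag{6.2}
$$
For type $2$ we have $\mathbb E|\zeta|^2=1$ and $\mathbb Es^{-1}=1/2$, so the mean number is
$$
\frac4{\pi^2}\cdot\frac{\pi v^2}2\int_{\Omega_2}(1-|\xi|^2)\,d\xi=\frac{v^2}2. \tag{6.3}
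$$
The minima of $|\omega|/\eta$ over the two types are therefore independent, with the laws of $X_1$ and $X_2$. Under a real perturbation, a pair of type $1$ merges on the real axis and a pair of type $2$ merges off it. Letting $n\to\infty$, then $K\to\infty$, and then $t\to\infty$ proves the convergence of the three distances.

*The minimal perturbation.* In the limit, the real costs of different pairs are almost surely distinct. So, outside an event whose probability vanishes in the same iterated limit, $nd(A)<t$ and every minimizer $E_*$ merges the same active pair and no other.

By (6.1), the real constraint $\theta(E)=0$ has full rank at $E_*$. The Lagrange condition gives
$$
E_*^\top=\operatorname{Re}\big(\alpha N(E_*)\big),\qquad\alpha\ne0,
$$
where $\alpha$ is real for type $1$.

The matrix $N(E_*)$ is nonzero, acts in the two-dimensional range of $P(E_*)$, and satisfies $N(E_*)^2=\theta(E_*)P(E_*)=0$. Hence $N(E_*)=xy^\top$, where $x$ and $y$ are eigenvectors for $\lambda_*$ of $A+E_*$ and of its transpose.

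For type $1$, this shows that $E_*$ has rank $1$. For type $2$, the eigenvalue $\lambda_*$ is nonreal. Then $x,\bar x$ are linearly independent, and so are $y,\bar y$. Thus $\alpha xy^\top+\bar\alpha\bar x\bar y^\top$ has rank $2$.

The limiting probability of (II) is
$$
\mathbb P(\sqrt2X_2<X_1)=\int_0^\infty\frac v2\,e^{-v^2/4-\sqrt{2/\pi}\,v}\,dv=1-\sqrt2\,e^{2/\pi}\operatorname{erfc}\sqrt{2/\pi}.
$$

Finally, $|\lambda_*-\lambda|\le r_2$. For each type, (6.2) and (6.3) show that the joint intensity of location and cost is a product measure. Normalizing its factor in $\xi$ gives the two stated densities. $\square$

**Example 6.1.** *Find the limiting gain from allowing complex perturbations of a real Gaussian matrix.*

**Solution.** By Theorem 6.1, the ratio $d(A)/d_C(A)$ converges in distribution to
$$
\frac{\min(X_1,\sqrt2X_2)}{\min(X_1,X_2)}\in[1,\sqrt2].
$$
This variable equals $1$ with probability
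$$
\mathbb P(X_1<X_2)=e^{1/\pi}\operatorname{erfc}(1/\sqrt\pi)\approx0.584 .
$$
It equals $\sqrt2$ with probability $p_*\approx0.307$. With the remaining probability, about $0.109$, it lies strictly between these values. In that case the real and the complex problems are solved by merging different pairs of eigenvalues. $\square$

## 7. Conclusion

For a real Gaussian matrix, both the real and the complex Wilkinson distances are of order $1/n$, and their joint limit law is explicit. A minimal real perturbation of rank $2$ occurs with limiting probability about $0.307$. In particular, it has positive probability for every sufficiently large order. A method for the real problem that looks only for real double eigenvalues therefore overestimates the distance for about $31\%$ of large Gaussian matrices.

The results are asymptotic, and we give no rate of convergence. The proofs use the Gaussian law in the Schur decomposition, in the Pfaffian formula and in the integration by parts. Whether the same limit holds for other real matrices with independent entries of mean $0$ and variance $1$ is not settled here.
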